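\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\lcls}{\textsf{LCL}s\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\fA}{\mathcal A}
\newcommand{\fL}{\mathcal L}
\DeclareMathOperator{\poly}{poly}

\title{\bf A Short Proof of the Exponential \mpc Speedup\\ for \lcls on Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally Checkable Labeling (\lcl) problems ask for a labeling of a constant-degree graph that obeys finitely many local rules. Balliu, Brandt, Fischer, Latypov, Maus, Olivetti, and Uitto proved that an \lcl with \local complexity $T$ on trees can be solved on forests in $O(\log T)$ rounds of low-space Massively Parallel Computation (\mpc). Their algorithms use linear global memory, are component-stable, and are deterministic when $T$ is the deterministic complexity. Their proof designs a separate algorithm for each of four complexity regimes.

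We give a short proof of the same theorem. When $T$ is polynomial in the number $n$ of nodes, plain tree contraction suffices. The other three regimes follow from one simulation theorem for constant-degree forests: a $T$-round distributed algorithm with $O(\log n)$-bit inputs and outputs can be executed in $O(\log T)$ \mpc rounds and linear global memory if $T=o(\log n)$, or if $T=O(\log n)$ and its messages have $O(\log n)$ bits. As in the original work, local computation is unrestricted.
\end{abstract}

\section{Introduction}

In the Massively Parallel Computation (\mpc) model~\cite{KSV10}, many machines with small memories process a large input together. Fast \mpc algorithms for graph problems often come from algorithms in the \local model of distributed computing~\cite{Lin92}. After $T$ \local rounds, the output of a node is a function of its $T$-hop neighborhood, and \emph{graph exponentiation}~\cite{LW10} collects these neighborhoods in $O(\log T)$ \mpc rounds. The price is memory: even in a binary tree, storing all neighborhoods can take $2^{\Omega(T)}$ times as much space as storing the input.

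Balliu et al.~\cite{BBF22} showed that on forests this price can be avoided for all \emph{locally checkable labelings} (\lcls)~\cite{NS95}, a class that contains coloring, maximal matching, and sinkless orientation in constant-degree graphs. To do so, they open up the distributed algorithms of each complexity class and rebuild them for \mpc. We show that, up to logarithmic complexity, the algorithms can be left as they are.

\begin{framed}
\centering
On constant-degree forests, sublogarithmic \local algorithms and logarithmic \congest algorithms for \lcls can be sped up exponentially as black boxes, in linear memory.
\end{framed}

\subparagraph{The \mpc Model.}
We use the setting of~\cite{BBF22}. The input is a forest with $n$ nodes, $m<n$ edges, and maximum degree at most a constant $\Delta\ge 2$. IDs and memory words have $O(\log n)$ bits. For an arbitrary constant $\delta\in(0,1)$, each machine may store, send, and receive $O(n^\delta)$ words per round, and all machines together hold $O(m+n)=O(n)$ words. Any two machines can communicate. Local computation is unrestricted, so a machine that holds a neighborhood can evaluate a distributed algorithm on it. Randomized algorithms have a shared random seed and must succeed with probability at least $1-1/n$.

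\subsection{The Distributed Complexity Landscape}\label{sec:landscape}

Let $f(n)$ and $g(n)$ be the deterministic and randomized \local complexities of an \lcl that is solvable on all trees. Like~\cite{BBF22}, we start from the known classification~\cite{NS95,CKP19,CP19,BBOS18,CHL20,Cha20,GRB22}, which says that one of the following holds.
\begin{itemize}[noitemsep]
  \item \textbf{Tiny regime}: $f$ and $g$ are both $O(1)$ or both $\Theta(\log^* n)$.
  \item \textbf{Low regime}: $f=\Theta(\log n)$ and $g=\Theta(\log\log n)$.
  \item \textbf{Mid regime}: $f$ and $g$ are both $\Theta(\log n)$.
  \item \textbf{High regime}: $f$ and $g$ are both $\Theta(n^{1/k})$ for some integer $k\ge1$.
\end{itemize}

\subsection{Our Contributions}

We reprove the main theorem of~\cite{BBF22}. Throughout, $O(\log T)$ means $O(1)$ if $T$ is constant.

\begin{theorem}[{\cite[Theorem 1.1]{BBF22}}]\label{thm:main}
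Let $\Pi$ be an \lcl whose deterministic and randomized \local complexities on trees are $f(n)$ and $g(n)$. On forests, $\Pi$ has a deterministic $O(\log f(n))$-round algorithm and a randomized $O(\log g(n))$-round algorithm in low-space \mpc. Both are component-stable and use $O(m+n)$ words of global memory.
\end{theorem}

Our main tool is the following theorem, which to our knowledge is new. It does not require the simulated algorithm to solve an \lcl.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\fA$ be a deterministic $T$-round \local algorithm whose inputs and outputs have $O(\log n)$ bits per node. Suppose that
\begin{enumerate}[label=(\alph*),noitemsep]
  \item $T=o(\log n)$, or
  \item $T=O(\log n)$ and the messages of $\fA$ have $O(\log n)$ bits.
\end{enumerate}
Then the output of $\fA$ on a constant-degree forest can be computed deterministically in $O(\log T)$ rounds of low-space \mpc with $O(n)$ words of global memory.
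\end{theorem}

\subparagraph{What becomes simpler.}
In the high regime, the original proof uses a rooting algorithm, a general connectivity algorithm, a preprocessing phase, and a pointer-jumping process analyzed by a potential function. We repeat one contraction step. In the other regimes, Theorem~\ref{thm:sim} replaces three separate constructions: a memory-efficient coloring algorithm, a batched \mpc version of the Chang--Pettie algorithm, and a shattering reduction through the Lov\'asz Local Lemma.

Besides the classification and standard primitives, we use one known fact about distributed algorithms: on trees, an \lcl with $f=O(\log n)$ can be solved in $O(\log n)$ rounds with small messages~\cite{BCM21}. Since this fact takes over part of the original argument for the mid regime, we also prove it, in Appendix~\ref{app:congest}. We use no lemma of~\cite{BBF22} or of its successors. We do not revisit the other results of~\cite{BBF22}, such as those on general graphs and on component-unstable algorithms.

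\subsection{Challenges \& Key Techniques}

\subparagraph{High regime.}
Tree contraction~\cite{MR85} solves any solvable \lcl in $O(\log n)$ steps, but every step has to break symmetry. At $O(\log^* n)$ rounds per step this is too slow, and~\cite{BBF22} uses it only as preprocessing. In \mpc, a step can be done in $O(1)$ rounds by making one global choice, but that choice makes the trees of the forest depend on each other. We therefore contract twice. The first run only identifies the trees, and the second makes the choice separately for each tree.

\subparagraph{Tiny, low, and mid regimes.}
A node does not need its own copy of its $T$-hop neighborhood. It is enough that \emph{some} machine holds that neighborhood. Let every edge store only the smaller of its two sides, truncated at depth $2T$. Grouped by endpoint, these sets contain all $T$-hop neighborhoods, and their total size is $O(Tn)$. Thus the overhead is linear in $T$ rather than exponential, and $O(\log T)$ contraction steps remove it. We may use global choices freely here, because they determine where an output is computed and have no effect on its value.

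\subsection{Further Related Work}

The closest later work is by Balliu, Latypov, Maus, Olivetti, and Uitto~\cite{BLM23}, who solve all \lcls on forests of diameter $D$ in $O(\log D)$ rounds with linear memory. Gupta et al.~\cite{GLM23} extend this to dynamic programming. These results strengthen the high regime, with much longer proofs than that of Section~\ref{sec:high}, and they do not give the bounds of the other regimes.

Several of our ingredients come from earlier work. Exploring a tree in all directions but the heaviest, and bounding the cost by comparison with a rooted tree, is the idea behind the \emph{balanced exponentiation} of~\cite{BLM23} and of Grunau et al.~\cite{GLMPU23}. Our version decides edge by edge, and we observe that the resulting sets form a neighborhood cover in the sense of Awerbuch and Peleg~\cite{AP90}. This observation makes both their construction and their use short. Shrinking the input to gain memory is used in~\cite{BBF22,BLM23,GLMPU23}. Simulations with superlinear memory are standard; see, e.g., \cite{Ona18}.

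Coy and Czumaj~\cite{CC22} break symmetry deterministically in $O(1)$ \mpc rounds. Lemma~\ref{lem:stars} follows the later approach of Fischer, Giliberti, and Grunau~\cite{FGG22}, who first color and then search exhaustively. Contracting heavy stars to lighten a cut is due to Czygrinow, Ha\'n\'ckowiak, and Wawrzyniak~\cite{CHW08}. The appendix is a condensed form of the pumping method of Chang and Pettie~\cite{CP19}, with the label sets of~\cite{BCM21}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:high} introduces the contraction step and treats the high regime. Section~\ref{sec:sim} proves Theorem~\ref{thm:sim} and then Theorem~\ref{thm:main}.

\section{Definitions and Notation}\label{sec:prelim}

We write $G$ for the input forest and $N^k(v)$ for the set of nodes within distance $k$ of $v$. Hidden constants may depend on $\Delta$, $\delta$, and the problem. We assume that $n$ is sufficiently large, since smaller inputs fit on one machine.

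\subsection{\lcl Definitions}

A \emph{half-edge} is a pair $(v,e)$ of a node and an incident edge. Every half-edge has an input label from a finite set.

\begin{definition}[Node-edge-checkable \lcl]
The task is to give every half-edge an output label from a finite set $\Sigma$. The \emph{node constraint} lists the multisets of input-output pairs that may appear around a node. The \emph{edge constraint} lists the pairs of output labels that may appear on an edge.
\end{definition}

On trees, every \lcl is equivalent to one of this form up to $O(1)$ deterministic \local rounds~\cite[Claim 4.4]{BCM21}. As degrees are constant, these rounds cost $O(1)$ \mpc rounds and linear memory, so we only consider this form.

A distributed algorithm receives a parameter $n$, runs for $T(n)$ rounds, and must be correct on every tree with at most $n$ nodes, with probability at least $1-1/n$ if it is randomized.\footnote{Promising exactly $n$ nodes makes no difference here. Components of diameter $O(T)$ can be solved by brute force. In any other component, every edge is far from some leaf, so its endpoints cannot tell the component from an $n$-node tree obtained by attaching a path to that leaf. For randomized algorithms, a polynomially larger parameter pays for the union bound over the edges.} In particular, it can be run on a forest. A \congest algorithm is a \local algorithm whose messages have $O(\log n)$ bits. The next theorem is a special case of~\cite[Theorem 4.1]{BCM21} and is proved in Appendix~\ref{app:congest}.

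\begin{theorem}[\cite{BCM21}]\label{thm:congest}
If an \lcl has a deterministic $O(\log n)$-round \local algorithm on trees, then it has a deterministic $O(\log n)$-round \congest algorithm on trees.
\end{theorem}

\subsection{Component-stability}

\begin{definition}[\cite{GKU19}, as revised in \cite{CDP21}]
An \mpc algorithm is \emph{component-stable} if the output at a node $v$ is determined by $v$, the component of $v$ with its IDs and inputs, $n$, $\Delta$, and the random seed, if there is one.
\end{definition}

In this definition, IDs need only be distinct within each component. Nodes also have globally unique \emph{names}, on which the output may not depend. We use names only as addresses.

\subsection{\mpc Primitives}\label{sec:primitives}

Sorting and prefix sums on $O(n)$ words take $O(1)$ deterministic rounds and linear memory~\cite{Goo99,GSZ11}. Hence, given $O(n)$ records with keys, we can in $O(1)$ rounds add up values by key, or deliver $O(1)$ words per key to all records with that key.

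A \emph{task} applies a function to all records with a given key. Suppose that each task has $O(n^{\delta/2})$ words of input and output, and that all tasks together have $O(n)$. Then they can all be executed in $O(1)$ rounds: sort by key, compute the output sizes, and pack the tasks onto machines by prefix sums. To implement a step, it is therefore enough to check these two bounds.

\section{The High Regime}\label{sec:high}

This section proves the following theorem. Its two lemmas are used again in Section~\ref{sec:sim}.

\begin{theorem}\label{thm:high}
Every \lcl that is solvable on all trees has a deterministic, component-stable, $O(\log n)$-round low-space \mpc algorithm on forests that uses $O(n)$ words of global memory.
\end{theorem}

\subsection{The Contraction Step}

\begin{lemma}[Stars]\label{lem:stars}
Consider $O(n)$ items with IDs. Some items $v$ have a pointer to an item $p(v)$ with a different ID, and a nonnegative integer weight of $O(\log n)$ bits. In $O(1)$ deterministic rounds and linear memory we can select a set $X$ of pointing items that has at least a quarter of the total weight and satisfies $p(v)\notin X$ for all $v\in X$.

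If the items are divided into known groups with no pointers between groups, then the selection within a group depends only on the IDs, pointers, and weights in that group.
\end{lemma}

\begin{proof}
We apply one step of Cole--Vishkin color reduction~\cite{CV86}. An item without a pointer gets the color $\bot$. Any other item $v$ gets the color $c(v)=(i,b)$, where $i$ is the first position at which the IDs of $v$ and $p(v)$ differ, and $b$ is the bit of $v$ at that position. There are $O(\log n)$ colors. Moreover $c(v)\ne c(p(v))$, because if the two positions agree, then the bits differ.

For a set $Q$ of colors, let $X_Q$ consist of the pointing items $v$ with $c(v)\in Q$ and $c(p(v))\notin Q$. No item of $X_Q$ points into $X_Q$. For uniformly random $Q$, each pointing item lies in $X_Q$ with probability $1/4$, so some $Q$ achieves the required weight.

In each group, add up the weights by the key $(c(v),c(p(v)))$. This gives $O(\log^2 n)$ sums per group and $O(n)$ sums overall. From them, one task per group finds the lexicographically first best $Q$ and announces it to the group as a vector of $O(\log n)$ bits.
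\end{proof}

A \emph{contraction step} on a forest works as follows. Every node of degree $1$ or $2$ points to its neighbor of smallest ID and has weight $1$. We select $X$ by Lemma~\ref{lem:stars} and merge each $v\in X$ into $p(v)$, which keeps its ID and name. The contracted edges form disjoint stars. After any number of steps, each node represents a connected set of original nodes, which we call its \emph{piece}.

\begin{lemma}[Contraction]\label{lem:contract}
After $t$ contraction steps on $G$, the resulting forest has maximum degree at most $\Delta$ and at most $(7/8)^t n$ non-isolated nodes. Every piece has at most $(\Delta+1)^t$ nodes.
\end{lemma}

\begin{proof}
A node that absorbs a neighbor of degree at most $2$ loses one edge and gains at most one. So degrees never grow, and every star has at most $\Delta+1$ nodes. A forest has at least as many leaves as nodes of degree $3$ or more. Hence at least half of the non-isolated nodes have a pointer, and at least an eighth are absorbed.
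\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Perform $\lceil\log_{8/7}n\rceil+1$ contraction steps with all nodes in one group. By Lemma~\ref{lem:contract}, every tree becomes a single node. Undo the steps in reverse order and pass the name of that node down. Now every node knows which tree it belongs to.

Contract $G$ a second time, now with the trees as groups, and maintain a \emph{table} for each piece. To label an edge means to label both of its half-edges. The table lists the labelings of the edges leaving the piece that extend to its inner edges so that the constraints of all its nodes and all their edges hold. At most $\Delta$ edges leave a piece, so a table takes $O(1)$ words.

The pieces of a star interact only through the edges of the star. Therefore the table of their union can be computed from their own tables. We keep the old tables as well. Fewer than $n$ stars are contracted in total, so this takes $O(n)$ words.

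At the end, every piece is a whole tree, and its table contains the empty labeling because the problem is solvable. Undo the steps again, with the invariant that the edges leaving each piece are labeled according to its table. When a star is expanded, the definition of its table guarantees a labeling of the edges of the star that is consistent with the tables of all its pieces. Choose the lexicographically first one, ordering half-edges by the IDs of their endpoints in $G$. Once all pieces are single nodes, the invariant says that the labeling is a solution.

Every step takes $O(1)$ rounds. The first run influences the second only through the partition into trees. In the second run, all choices in a tree depend on that tree alone, by Lemma~\ref{lem:stars}. Hence the algorithm is component-stable.
\end{proof}

\section{The Tiny, Low, and Mid Regimes}\label{sec:sim}

We now prove Theorem~\ref{thm:sim}. We may assume that $T\ge2$. Let $r$ be the smallest power of two that is at least $\min\{T,\varepsilon\log n\}$. We call a quantity \emph{small} if it is at most $\Delta^{O(r)}\poly\log n$. The constant in the exponent will be absolute, so we can fix $\varepsilon>0$ such that all small quantities are $O(n^{\delta/2})$, as Section~\ref{sec:primitives} requires.

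We begin with $\lceil\log_{8/7}T\rceil$ contraction steps on $G$, during which each node keeps a full description of its piece. By Lemma~\ref{lem:contract}, pieces have $\poly(T)$ nodes. An isolated node holds an entire component of $G$, on which we run $\fA$ directly. The other nodes form a forest $H$ of maximum degree at most $\Delta$ with
\[
  h\le n/T
\]
nodes. Since $r\le 2T$, we can afford $O(rh)$ words. From now on, distances refer to $H$.

\begin{definition}[Cover]
A \emph{$k$-cover} is a family of node sets such that every ball $N^k(v)$ is contained in one of them. Its \emph{size} is the sum of the cardinalities of its sets.
\end{definition}

Each set is stored on one machine together with the adjacency lists of its nodes, so it can tell which balls it contains. Every node $v$ picks one set containing $N^k(v)$ as its \emph{host}. If all nodes send their current states to the sets that contain them, the hosts can advance a distributed algorithm on $H$ by $k$ rounds and return the new states. We call this a \emph{batch}. A batch takes $O(1)$ \mpc rounds, provided that the copies of the states fit in memory.

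\subsection{Covering by Light Branches}

For adjacent nodes $u$ and $v$, the \emph{branch} $B_j(u,v)$ is the set of nodes in $N^j(u)$ whose path from $u$ starts with the edge $uv$. Let $b_j(u,v)=|B_j(u,v)|$. For a given $k\ge1$, we say that $u$ \emph{owns} the edge $uv$ if $b_{2k}(u,v)<b_{2k}(v,u)$. Ties are broken by ID, so every edge has exactly one owner. Define
\[
  U_k(a)=\{a\}\cup\bigcup_{v\,:\,a\text{ owns }av}B_{2k}(a,v).
\]
This is a connected subset of $N^{2k}(a)$. For $k\le r$, each such set is therefore small, and so is the number of sets that contain a given node.

\begin{lemma}\label{lem:cover}
The sets $U_k(a)$ form a $k$-cover of size at most $(2k+1)h$.
\end{lemma}

\begin{proof}
For the analysis, root every tree of $H$. An edge between a parent $u$ and a child $v$ contributes the smaller of its two branches, and so at most $b_{2k}(u,v)$ nodes. A node lies in the downward branch $B_{2k}(u,v)$ only if $uv$ is among the first $2k$ edges on its path to the root. This proves the size bound.

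To cover $N^k(v)$, start a walk at $v$. As long as the current node has an edge that it does not own, cross such an edge, and stop after at most $k$ steps. The walk never turns back, because each node it reaches owns the edge just crossed. Let $a$ be the last node. If $a$ owns all its edges, then $U_k(a)=N^{2k}(a)\supseteq N^k(v)$. Otherwise $a$ is at distance exactly $k$ from $v$ and owns the edge to its predecessor $a'$. Then $N^k(v)\subseteq\{a\}\cup B_{2k}(a,a')\subseteq U_k(a)$.
\end{proof}

\begin{lemma}\label{lem:double}
The sets $U_r(a)$ can be computed in $O(\log r)$ rounds with $O(n)$ words.
\end{lemma}

\begin{proof}
The sets $U_1(a)$ depend on neighborhoods of constant size and are computed directly. For $k\le r/2$, we show how to pass from the sets $U_k(a)$ to the sets $U_{2k}(a)$ in $O(1)$ rounds.

First we find the new owners. The recursion
\[
  b_0(u,v)=0,\qquad b_{j+1}(u,v)=1+\sum_{z\ne u\text{ adjacent to }v}b_j(v,z)
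\]
is a distributed algorithm whose states have $O(1)$ words. Four batches on the current $k$-cover compute all values $b_{4k}(u,v)$, and these determine the owners.

Next, every owner $a$ collects its branches $B_{4k}(a,v)$ in four stages. It obtains $B_k(a,v)$ from its own host. Suppose that it has $B_j(a,v)$, where $j\in\{k,2k,3k\}$. For every node $x$ of this branch at distance $j$ from $a$, and every neighbor $y$ of $x$ at distance $j+1$ from $a$, it requests $B_k(x,y)$ from the host of $x$. The answers are nonempty and partition $B_{j+k}(a,v)\setminus B_j(a,v)$. Hence the volume of all requests and answers is proportional to the size of the new cover, which is $O(rh)=O(n)$ by Lemma~\ref{lem:cover}. Each owner or host deals only with nodes within distance $O(r)$, so its task is small.
\end{proof}

\subsection{Removing the Overlap}

The cover we have fits in memory as long as a node of $H$ carries $O(1)$ words. To simulate $\fA$, however, a node must carry its entire piece. We therefore merge sets until almost no node is stored twice.

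\begin{lemma}\label{lem:thin}
For any $1\le P\le\poly(T)$, we can compute in $O(\log T)$ rounds and $O(n)$ words an $r$-cover of size at most $h+5h/P$. Its sets are small, and each node lies in a small number of them.
\end{lemma}

\begin{proof}
Let the weight $w(e)$ of an edge $e$ be the number of pairs $(a,x)$ with $x\in U_r(a)$ such that $e$ lies on the path from $a$ to $x$. Each set $U_r(a)$ computes its contribution to each of its own edges, and we add up the contributions. A ball of radius $2r$ has at most $\beta=\Delta^{2r+1}$ nodes, so $w(e)\le\beta^2$. By Lemma~\ref{lem:cover}, the total weight is at most $2r(2r+1)h$.

Consider a partition of $H$ into connected \emph{clusters}, and let $F$ be the set of edges between clusters. The sets $U(C)=\bigcup_{a\in C}U_r(a)$, one for each cluster $C$, form an $r$-cover. If $x\in U(C)\setminus C$, then $x\in U_r(a)$ for some $a\in C$, and the path from $a$ to $x$ uses an edge of $F$. The pair $(a,x)$ determines $(C,x)$, so
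\begin{equation}\label{eq:size}
  \sum_C|U(C)|\le h+w(F).
\end{equation}

It remains to make $w(F)$ light while keeping the clusters small. Let $s=\lceil\Delta\beta^2P\rceil$. Start with singleton clusters and repeat the following two steps. Between iterations, every cluster has at most $s$ nodes, and it takes the ID and name of its node of smallest ID.
\begin{enumerate}
  \item \textsf{Merge.} Every cluster with an incident edge in $F$ points along its heaviest such edge and takes the weight of that edge. Select $X$ by Lemma~\ref{lem:stars} and merge each cluster of $X$ into the one it points to.
  \item \textsf{Split.} Cut every cluster with more than $s$ nodes into connected parts that have between $s/\Delta$ and $s$ nodes.
\end{enumerate}
The second step is possible. In a tree with $q>s$ nodes, the edge from a centroid to its largest subtree leaves at least $(q-1)/\Delta\ge s/\Delta$ nodes on each side, and we recurse. A merged cluster has at most $s+\Delta s^2$ nodes, so splitting it is a small task. Thus an iteration takes $O(1)$ rounds.

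The weights of the clusters add up to at least $w(F)$: root the forest of clusters and charge each edge of $F$ to its lower cluster. The clusters in $X$ point along distinct edges, since no two of them point to each other. So \textsf{Merge} removes at least a quarter of $w(F)$. \textsf{Split} adds at most $\Delta h/s$ edges to $F$, of total weight at most $\Delta h\beta^2/s\le h/P$. After $t$ iterations,
\[
  w(F)\le(3/4)^t\cdot 2r(2r+1)h+4h/P,
\]
which is at most $5h/P$ for some $t=O(\log(rP))=O(\log T)$.

Finally, we send each set $U_r(a)$ to the cluster of $a$ and form the unions. This moves $O(rh)$ words in total and $O(s\beta)$ words per cluster. Every node lies in at most $\beta$ of the unions, and \eqref{eq:size} gives the size bound.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sim} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Regard $\fA$ as a $T$-round algorithm on $H$ in which every node simulates its piece. The initial state of a node is the description of its piece, with IDs, inputs, and incident edges.

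In case (a) we have $r\ge T$, so one batch leads from the initial states to the outputs, and no other states are stored. In case (b) we need $\lceil T/r\rceil=O(1)$ batches. Between them, we represent the state of a node by its initial state and all messages that have entered its piece so far. These determine the entire execution inside the piece up to that time. At most $\Delta$ edges enter a piece, so the messages take $O(T)$ words.

In both cases, the state or output of a node of $H$ takes at most $P=\poly(T)$ words, and all of them together take $O(n+Th)=O(n)$ words. Compute the cover of Lemma~\ref{lem:thin} for this $P$. Every node lies in at least one set, so a batch uses one copy of each state and at most $5h/P$ further copies. The further copies take at most $5h$ words, and all tasks are small. Hence a batch takes $O(1)$ rounds and $O(n)$ words. The initial contraction and the construction of the cover take $O(\log T)$ rounds.
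\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We follow the classification in Section~\ref{sec:landscape}, starting with the deterministic bound. If $f=\Theta(n^{1/k})$, apply Theorem~\ref{thm:high}. If $f=\Theta(\log n)$, apply Theorem~\ref{thm:sim}(b) to the algorithm of Theorem~\ref{thm:congest}. If $f=O(\log^*n)$, apply Theorem~\ref{thm:sim}(a) to an $O(f(n))$-round algorithm. A simulation returns exactly the output of the distributed algorithm, which at each node depends only on $n$ and on the component of that node. So it is component-stable.

This also proves the randomized bound, unless $g=\Theta(\log\log n)$. In that case, take a randomized \local algorithm with parameter $n^3$, which still runs in $O(\log\log n)$ rounds. Let $\rho$ assign an independent random tape to every possible ID. Within a component the tapes are independent, so by a union bound over the components, the algorithm fails on any given forest with probability at most $1/n^2$. For fixed $\rho$ it is deterministic, and Theorem~\ref{thm:sim}(a) applies. With $\rho$ as the shared seed, the result is component-stable.

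A seed of $O(\log n)$ bits suffices as well, by Newman's sampling argument~\cite{New91}. Draw $n^3$ independent copies of $\rho$. By a Chernoff bound, the probability that more than $n^2$ of them fail on a given instance is at most $2^{-n^2}$. There are only $2^{O(n\log n)}$ instances, so some list of $n^3$ copies has at most $n^2$ failures on every instance. This list depends only on $n$ and is part of the local computation rule. The seed is a random index into it.
\end{proof}

\appendix

\section{Small Messages in the Mid Regime}\label{app:congest}

We prove Theorem~\ref{thm:congest}, following the strategy of~\cite{CP19,BCM21}. The algorithm deletes the nodes of the tree in steps and then labels them in reverse order. When a neighbor of a remaining node $v$ is deleted, the half-edge of $v$ towards that neighbor receives a \emph{list} $L\subseteq\Sigma$, from which its label must later be taken.

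Let $\ell=2^{|\Sigma|^2}+1$. A \emph{fragment} $Q$ of the remaining forest is either a node with at most one remaining edge, or a path of $\ell$ nodes that each have exactly two remaining edges. It is joined to the other remaining nodes by $d\le2$ edges, whose half-edges outside $Q$ we call \emph{outer}. Let $R(Q)\subseteq\Sigma^d$ be the set of labelings of the outer half-edges that extend to $Q$. An extension must respect the lists in $Q$, the constraints of the nodes of $Q$, and the constraints of their remaining edges.

\begin{lemma}\label{lem:lists}
If $\Pi$ has a deterministic $O(\log n)$-round \local algorithm, then there is a family $\fL$ of subsets of $\Sigma$ with the following property. For every fragment $Q$ whose lists belong to $\fL$, there are $L_1,\dots,L_d\in\fL$ with $L_1\times\dots\times L_d\subseteq R(Q)$. For $d=0$, this means that $Q$ has a valid labeling.
\end{lemma}

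\begin{proof}
Run the algorithm with a large parameter $z$. It takes $\tau=O(\log z)$ rounds, where we may assume $\tau\ge1$, and it is correct on every tree with distinct IDs from $[z]=\{1,\dots,z\}$. All IDs in this proof come from $[z]$. A \emph{gadget} is a tree with inputs, IDs, and one dangling edge. It \emph{forces} a set $L$ if, whichever tree we attach to the dangling edge, the algorithm labels the far half of that edge with an element of $L$.

Let $K=c\tau$ for a large constant $c$. Let $\fL_j$ consist of the sets $L$ such that, for every $Y\subseteq[z]$ with $|Y|\le z/K^j$, some gadget with at most $K^j$ nodes and no ID in $Y$ forces $L$. Since $\fL_1\subseteq\fL_2\subseteq\cdots$, there is a $j\le2^{|\Sigma|}+1$ with $\fL_j=\fL_{j+1}$. We take this family as $\fL$.

Consider a fragment $Q$ with lists in $\fL$. If it is a path, we first lengthen it. Each of its $\ell$ prefixes defines a relation between the labels of the left outer half-edge and of the right half-edge of its last node, namely the pairs that extend to the prefix. Two prefixes define the same relation, so repeating the segment between them preserves $R(Q)$. We may thus assume that the path has between $2\tau+4$ and $2\tau+4+\ell$ nodes.

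Given a set $Y$ of at most $|\Sigma|^2z/K^{j+1}$ IDs, we \emph{realize} $Q$ outside $Y$ as follows. Give the nodes of $Q$ distinct IDs outside $Y$. Then attach to each half-edge with a list a gadget that has at most $K^j$ nodes, forces that list, and avoids $Y$ and all IDs used so far. For large $c$, the result has at most $(2\tau+4+\ell)(1+\Delta K^j)<K^{j+1}$ nodes. The gadgets exist because the lists are in $\fL_j$ and because, for large $c$ and $z$,
\[
  |\Sigma|^2z/K^{j+1}+K^{j+1}\le z/K^j.
\]
However we complete the realization to a tree, the algorithm labels $Q$ validly and respects its lists. This settles the case $d=0$. If $d=1$, the realization is a gadget that forces $R(Q)$. As $Y$ was arbitrary, $R(Q)\in\fL_{j+1}=\fL$.

If $d=2$, let $e$ be a middle edge of the path. For each allowed labeling $\sigma$ of $e$, let $L_\sigma$ be the set of labels of the left outer half-edge that extend to the left half of $Q$ consistently with $\sigma$. Define $L'_\sigma$ likewise on the right. Then $L_\sigma\times L'_\sigma\subseteq R(Q)$, and we claim that both sets are in $\fL_{j+1}$ for some $\sigma$.

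Otherwise, for each $\sigma$ there is a set $Y_\sigma$ of at most $z/K^{j+1}$ IDs witnessing that one of the two is not in $\fL_{j+1}$. Realize $Q$ outside $Y=\bigcup_\sigma Y_\sigma$. The endpoints of $e$ cannot see the ends of the path, so the algorithm gives $e$ the same labeling $\sigma$ in every completion. Closing the right end with a leaf, whose ID is new and outside $Y$, gives a gadget that forces $L_\sigma$. Closing the left end instead gives one that forces $L'_\sigma$. Both have at most $K^{j+1}$ nodes and avoid $Y_\sigma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congest}]
In $O(\log^*n)$ \congest rounds, color the nodes with $O(1)$ colors so that nodes within distance $2\ell$ have different colors~\cite{Lin92}. A \emph{sweep} has one step for each color. In that step, every remaining node of the color that lies in a fragment deletes one such fragment, and places the lists $L_1,\dots,L_d$ of Lemma~\ref{lem:lists} on its outer half-edges. Fragments deleted in the same step are disjoint and non-adjacent, and all lists stay in $\fL$. A step only inspects neighborhoods of constant size, so it takes $O(1)$ \congest rounds.

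At the start of a sweep, a constant fraction of the remaining nodes lie in fragments. Indeed, the nodes of degree at most $1$ do, they are at least as numerous as the nodes of degree at least $3$, and a degree-$2$ node in no fragment is within distance $\ell$ of a node of another degree. A node that starts the sweep in a fragment is deleted by its own step, unless some node within distance $\ell$ was deleted earlier in the sweep. As degrees are constant, each sweep deletes a constant fraction of the remaining nodes, and $O(\log n)$ sweeps delete all of them.

Now undo the steps in reverse order. When a fragment $Q$ is restored, its outer half-edges already have labels from $L_1\times\dots\times L_d\subseteq R(Q)$. So the labeling extends to $Q$ in a way that respects all constraints and the lists in $Q$, and an extension is found in $O(1)$ rounds. At the end, the whole tree is labeled correctly.
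\end{proof}

\end{document}
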